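# On the dependence on the sampling period that a nonlinear plant can force on its stabilizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data control laws are commonly assumed to approach a continuous-time law as the sampling period $T$ tends to zero, often through a power series in $T$. We show that this assumption can exclude every Lipschitz law that achieves asymptotic stability. For each continuous $g:(0,1]\to[0,\infty)$ with $Tg(T)\to0$ as $T\to0$, we construct a smooth input-affine plant with seven states and six inputs. It is globally asymptotically stabilizable in continuous time, and semiglobally so under nonuniform sampling. Yet every Lipschitz static law that makes its origin attractive at a constant period $T\le1$ has gain exactly $g(T)$ at the origin in one channel. Under sampling with three possible periods, the same gain is forced, along a subsequence of steps, on every causal controller that ensures convergence. The gain may vanish arbitrarily slowly or have no limit. Polynomial plants force gains of order $T^\alpha$ for every rational $\alpha>-1$.

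## 1. Introduction

A continuous-time (CT) feedback $u_c(x)$ can be implemented under zero-order hold in two ways. In emulation, it is applied unchanged (Nešić et al., 2009; Proskurnikov, 2020). In redesign, it is replaced by a law $U(x,T)$ that depends on the sampling period, usually of the form $u_c(x)+Tu_1(x)+T^2u_2(x)+\cdots$ (Nešić and Grüne, 2005; Monaco and Normand-Cyrot, 2007; Grüne et al., 2008). In general only practical stability results. Asymptotic stability is obtained when the CT loop is also locally exponentially stable (Lin, 2020), or when a suitably consistent discrete-time model is exponentially stable (Vallarella et al., 2021).

The work closest to this note is Vallarella and Haimovich (2022). It admits every uniformly Lipschitz law with $|U(x,T)-u_c(x)|\le\rho(T)|x|$ for some $\rho\in\mathcal K_\infty$. For these laws, it shows that the nonuniformly sampled loop and its CT limit have the same exponential stability properties. Its authors point out that their class contains laws, such as $u_c(x)-\sqrt T x$, that power-series redesign does not. They also warn that asymptotic stability alone need not pass from the limit to a given law. This leaves a question about the plant itself. If some sampled-data law stabilizes it asymptotically, must there also be one that is a power series in $T$, or at least one that has a CT limit in this sense?

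To our knowledge, earlier results do not answer this question. The examples of Nešić et al. (1999) show that particular period-dependent designs fail. The obstructions of Grüne et al. (2008) concern the order to which CT trajectories can be matched. Karafyllis and Krstic (2012) construct stabilizers that do not approximate a CT design, but these do not depend on the period.

We answer the question in the negative, by showing that an input-affine plant can prescribe the gain of its stabilizers as a function of $T$. Each of the following plants is asymptotically stabilizable, both in continuous time and under nonuniform sampling.

- For each rational $\alpha\in(0,1)$, there is a polynomial plant for which the best $\rho$ among Lipschitz static stabilizers has order exactly $T^\alpha$, whatever limit $u_c$ is chosen.
- For smooth plants, this best $\rho$ can vanish arbitrarily slowly. It can also fail to exist, even though a uniformly Lipschitz stabilizer exists.
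- There are polynomial plants for which the gain of every controller that stabilizes under nonuniform sampling diverges as $T\to0$.

For uniformly Lipschitz laws that achieve exponential stability, in contrast, dependence on $T$ can always be removed. The proofs use the standard weighted rescaling of homogeneous systems (see, e.g., Rosier, 1992) and the usual encoding of constraints as a sum of squares.

**Notation:** Classes $\mathcal K_\infty$ and $\mathcal{KL}$ are those of Khalil (2002). We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, and $J$ for the rotation of $\mathbb R^2$ by $\pi/2$. The set of sequences with values in $(0,T)$ is $\Phi(T)$. Throughout, $\tau=\tau(T):=\tan(T/2)$, so that $T/2\le\tau\le T$ for $T\in[0,1]$.

## 2. Problem statement

Let $f$ be locally Lipschitz with $f(0,0)=0$. Given periods $T_k>0$, put $t_0=0$, $t_{k+1}=t_k+T_k$ and $x_k=x(t_k)$, and consider
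$$\dot x(t)=f(x(t),u_k),\qquad t\in[t_k,t_{k+1}).\tag{1}$$
The period $T_k$ is known at time $t_k$. A *law* sets $u_k=U(x_k,T_k)$. A *causal controller* lets $u_k$ be an arbitrary function of $x_0,\dots,x_k,T_0,\dots,T_k$. Every stability or convergence property below includes existence of the solution on all sampling intervals.

A locally Lipschitz $u_c$ with $u_c(0)=0$ defines the CT loop
$$\dot x=f(x,u_c(x)).\tag{2}$$
We abbreviate its global asymptotic, local exponential and global exponential stability by GAS, LES and GES. The stability and regularity properties in the next two definitions are those of Vallarella and Haimovich (2022). VSR stands for varying sampling rate.

**Definition 2.1.** System (1) under a law $U$ is

i) *semiglobally stable* (SS-VSR) if there is $\beta\in\mathcal{KL}$ such that each $M>0$ admits $T^*>0$ with $|x_k|\le\beta(|x_0|,t_k)$ for all $k$, $|x_0|\le M$ and $\{T_i\}\in\Phi(T^*)$;

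ii) *semiglobally exponentially stable* (SES-VSR) if i) holds with $\beta(s,t)=Kse^{-\lambda t}$, where $K,\lambda>0$;

iii) *semiglobally and locally exponentially stable* (SLES-VSR) if an exponential bound as in ii) holds for one $M>0$, and there is $\beta\in\mathcal{KL}$ such that all $M,R>0$ admit $T^*>0$ with $|x_k|\le\beta(|x_0|,t_k)+R$ for all $k$, $|x_0|\le M$ and $\{T_i\}\in\Phi(T^*)$.

**Definition 2.2.** A law $U$ is *small-time Lipschitz* (StL) if each $M>0$ admits $K,T^*>0$ such that, for $T\in[0,T^*)$, the map $U(\cdot,T)$ vanishes at $0$ and is $K$-Lipschitz on $|x|\le M$. It is *small-time consistent* (StC) with its limit $U(\cdot,0)$ if each $M>0$ admits $\rho\in\mathcal K_\infty$ and $T^*>0$ with
$$|U(x,T)-U(x,0)|\le\rho(T)|x|\qquad\text{for } |x|\le M,\ T\in[0,T^*).\tag{3}$$
We call $\rho\in\mathcal K_\infty$ a *modulus* of $U$ if (3) holds for some $M,T^*>0$.

**Theorem 2.3** (Vallarella and Haimovich, 2022, Theorem 3.5 b, c). *Let $U$ be StL and StC, and put $u_c=U(\cdot,0)$. Then (2) is GAS and LES if and only if (1) under $U$ is SLES-VSR. Also, (2) is GES if and only if (1) under $U$ is SES-VSR.*

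We ask how much is lost by considering only StL and StC laws, or only laws with a given modulus. Our lower bounds apply to the following much larger class.

**Definition 2.4.** A map $V$ is a *local stabilizer at period $T$* if it is Lipschitz near $0$ and, with $T_k\equiv T$ and $u_k=V(x_k)$, all solutions starting near $0$ satisfy $x_k\to0$. A law $U$ is a *local stabilizer* if $U(\cdot,T)$ is one at period $T$ for every sufficiently small $T>0$.

No uniformity in $T$ is required here. Every StL law that achieves SS-VSR is a local stabilizer.

## 3. Main results

We first record that the exponential case needs no dependence on the period.

**Proposition 3.1** (Proof in Section 6.1). *If an StL law makes (1) SLES-VSR, or SES-VSR, then a locally Lipschitz law independent of $T$ achieves the same property.*

For the asymptotic case, fix a continuous $\phi:(0,1]\to[0,\infty)$ with $T\phi(T)\to0$ as $T\to0$, and put
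$$g(T):=\phi(T)/\cos(T/2).$$
The plant $\Sigma_\phi$ has state $x=(y,z)\in\mathbb R^2\times\mathbb R^5$ and input $u=(p,q,v,w)\in\mathbb R^2\times\mathbb R^2\times\mathbb R\times\mathbb R$. With $r:=|y|$, $a:=\langle p,y\rangle$ and $b:=\langle p,Jy\rangle$, its equations are
$$\begin{aligned}
\dot y&=Jy+\kappa(r)\,\big(P(x)-r^N\big)\,y,\\
\dot z_1&=-z_1+a+b-r^2,\\
\dot z_2&=-z_2+(b-2a)z_1-r^2a+v,\\
\dot z_3&=-z_3+\langle q,y+Jy\rangle-w,\\
\dot z_4&=-z_4+z_1-a+r^2,\\
\dot z_5&=-z_5+z_2-bz_1,
\end{aligned}\tag{4}$$
where
$$P:=z_4^2+z_5^2+\Psi+Q,\qquad Q:=(16z_1^4+z_2^2+z_3^4)^{N/8},\qquad N:=d+8.$$
To specify $\kappa$, $\Psi$ and $d$, define
$$\sigma_T(t):=\cos t+\tau\sin t-1=\frac{\cos(t-T/2)}{\cos(T/2)}-1.$$
For $T\in(0,1]$, this function vanishes at $t=0$ and $t=T$ and is positive in between.

*Polynomial case.* Suppose $\phi=\tau^{\mu/\nu}$ with integers $\nu\ge1$ and $\mu>-\nu$. Put $\mu_\pm:=\max\{\pm\mu,0\}$, $D:=r^4z_1^2$ and $\Delta:=z_2^2+z_1^3(z_1+2r^2)$, and take
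$$\kappa:=1,\qquad \Psi:=\big(D^{\mu_+}\Delta^{\mu_-}z_3^{2\nu}-\Delta^{\mu_+}D^{\mu_-}z_1^{2\nu}\big)^2,\qquad d:=16|\mu|+8\nu.\tag{5}$$

*General case.* Otherwise, let $Z\subset\mathbb R^3$ be the closure of
$$\big\{\big(\sigma_T(t),\ \sigma_T(t)\dot\sigma_T(t),\ \pm\phi(T)\sigma_T(t)\big):0<t<T\le1\big\}.$$
Choose a smooth $\psi\ge0$ with zero set $Z$, bounded together with each of its derivatives. A sum of bump functions with sufficiently small coefficients will do. Take
$$\kappa:=e^{-1/r^2},\qquad\Psi:=r^8\,\psi(z_1/r^2,\,z_2/r^4,\,z_3/r^2),\qquad d:=8,\tag{6}$$
with $\kappa=\Psi=0$ at $r=0$.

In both cases, define $u_c(x):=U_\phi(x,0):=(y,0,r^4,0)$ and, for $T\in(0,1]$,
$$U_\phi(x,T):=\Big((I+\tau J)y,\ \ \phi(T)(I+\tau J)y,\ \ (1+\tau^2)r^4,\ \ \phi(T)r^2\Big).\tag{7}$$

**Theorem 3.2** (Proof in Sections 6.2–6.4). *The plant $\Sigma_\phi$ is input-affine and $C^\infty$. It is polynomial if $\phi=\tau^\alpha$ with rational $\alpha>-1$. Moreover:*

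*a) The feedback $u_c$ makes (2) GAS, and the law $U_\phi$ makes (1) SS-VSR.*

*b) Let $T\in(0,1]$, and let $V=(V_p,V_q,V_v,V_w)$ be a local stabilizer at period $T$. Then, as $y\to0$,*
$$V_p(y,0)=(I+\tau J)y+o(|y|),\qquad |V_q(y,0)|=g(T)|y|+o(|y|).\tag{8}$$

*c) Let $\mathcal T\subset(0,1]$ have three elements, the largest being $T$. Suppose that a causal controller achieves $x_k\to0$ from some fixed $x_0$ with $y_0\ne0$, for every sequence of periods in $\mathcal T$. Then, for one such sequence, $|q_k|/|x_k|\to g(T)$ along a subsequence of steps with $T_k=T$.*

The following corollaries are proved in Section 6.5. By item a), all their plants are globally asymptotically stabilizable by polynomial CT feedback.

**Corollary 3.3** (Fractional powers). *For each rational $\alpha\in(0,1)$ there is a polynomial input-affine plant with the following properties.*

*i) An StL and StC law with a modulus $O(T^\alpha)$ achieves SS-VSR.*

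*ii) Every modulus of every local stabilizer satisfies $\rho(T)\ge(T/2)^\alpha$ for small $T$.*

*iii) No local stabilizer has the form $u_0(x)+T\tilde u(x,T)$ with $\tilde u$ Lipschitz in $x$ near $0$, uniformly for small $T$.*

Item iii) excludes all finite sums $\sum_iT^iu_i(x)$ with locally Lipschitz coefficients. It also excludes all laws that are $C^2$ in $(x,T)$ up to $T=0$.

**Corollary 3.4** (Arbitrary modulus, or none).

*i) For each $\rho_0\in\mathcal K_\infty$ there is a smooth input-affine plant for which an StL and StC law with a modulus $O(T+\rho_0(T))$ achieves SS-VSR, while every modulus of every local stabilizer is at least $\max\{T/2,\rho_0(T)\}$ for small $T$.*

*ii) There is a smooth input-affine plant for which an StL law achieves SS-VSR, while no local stabilizer is StC.*

**Corollary 3.5** (Diverging gain). *For each rational $\alpha\in(0,1)$ there is a polynomial input-affine plant for which a law polynomial in $x$ achieves SS-VSR, while every causal controller as in Theorem 3.2 c) has*
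$$\limsup_{k\to\infty}|u_k|/|x_k|\ge T^{-\alpha}$$
*for some sequence of periods in $\mathcal T$. In particular, no law satisfying $|U(x,T)|\le K|x|$ for small $|x|$ and $T$, continuous or not, achieves SS-VSR.*

The idea of the construction is as follows. Near the origin, $y$ rotates on a circle of almost constant radius. The radius can decrease only if $P\le r^N$ on average, and this forces $z_4$, $z_5$ and $\Psi$ to vanish to leading order. Then $a-r^2$ and $b(a-r^2)$ coincide with states, so they cannot jump. Hence $p$ can be updated only when it lies on the tangent to the circle at $y$. Its successive values are therefore vertices of a circumscribed polygon. The shape of this polygon reveals $T$, and $\Psi$ compares the gain of $q$ with $\phi(T)$.

## 4. Example

Take $\mu=1$ and $\nu=2$ in (5). The first equation of (4) becomes
$$\dot y=Jy+\Big[z_4^2+z_5^2+(Dz_3^4-\Delta z_1^4)^2+(16z_1^4+z_2^2+z_3^4)^5-|y|^{40}\Big]y.$$
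The feedback $u_c=(y,0,|y|^4,0)$ makes this plant GAS. By (8), its emulation fails to make the origin attractive at every period $T\in(0,1]$. By Corollary 3.3, no redesign that is polynomial in $T$ with locally Lipschitz coefficients is a local stabilizer, whichever CT feedback it starts from. However, the law (7), in which
$$q=\sqrt{\tan(T/2)}\;\big(I+\tan(T/2)J\big)y,$$
achieves SS-VSR. The square root that Vallarella and Haimovich (2022) give as an admissible dependence on $T$ is thus unavoidable for this plant.

Interchanging $D$ and $\Delta$ gives the case $\mu=-1$. The same $u_c$ still makes the plant GAS, but the forced gain is now asymptotic to $\sqrt{2/T}$. Faster sampling then requires higher gain.

## 5. Conclusions

The hypotheses of Theorem 2.3 cost nothing when a uniformly Lipschitz law achieves exponential stability. For asymptotic stability of smooth plants, StC cannot be replaced by any fixed rate without losing plants, and StL and StC each exclude some stabilizable plants altogether. No extension of that theorem which keeps either hypothesis can therefore cover all plants that are stabilizable in the SS-VSR sense.

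Our plants are specially constructed and have unstabilizable linearizations. The lower bounds concern exact convergence and the relative error (3). They do not restrict practical stability or pointwise convergence of $U(x,T)$. We have not determined whether one input suffices, or whether the plant in Corollary 3.4 ii) can be polynomial.

## 6. Proofs

### 6.1. Proof of Proposition 3.1

By StL and the Arzelà–Ascoli theorem, there are periods $S_j\to0$ such that $U(\cdot,S_j)$ converges locally uniformly to a locally Lipschitz $u_c$ with $u_c(0)=0$.

Fix $x_0$ and use the constant period $S_j$. For large $j$, the stability property bounds the samples, and hence the inputs, independently of $j$. The solution then stays within $O(S_j)$ of its last sample. By Gronwall's inequality, these solutions converge to the solution of (2), uniformly on bounded time intervals.

The bounds of Definition 2.1 pass to the limit, with $R>0$ arbitrary. Thus (2) is GAS and LES, or GES, respectively. Now apply Theorem 2.3 to the law $(x,T)\mapsto u_c(x)$. ∎

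### 6.2. Properties of the plant

Give weight 1 to $y,p,q$, weight 2 to $z_1,z_3,z_4,w$, and weight 4 to $z_2,z_5,v$. The $z$-equations in (4) are unchanged when each variable is divided by $\epsilon$ raised to its weight. The functions $z_4^2$, $z_5^2$, $\Psi$ and $Q$ are nonnegative and weighted homogeneous, of degrees $4$, $8$, $d$ and $N$. Note that $d\ge8$.

**Lemma 6.1.** *The function $P$ is locally Lipschitz. The plant (4) is smooth, and is polynomial in case (5). If $r=1$, $0<t<T\le1$, $z_1=\sigma_T(t)$ and $z_2=\sigma_T(t)\dot\sigma_T(t)$, then*
$$\Psi(x)=0\iff|z_3|=\phi(T)z_1.\tag{9}$$

*Proof.* Regularity is clear in case (5). In case (6), on bounded sets, the first derivatives of $\Psi$ are $O(r^3)$, and each higher derivative grows at most polynomially in $1/r$. So $\Psi$ is $C^1$ and $\kappa\Psi$ is smooth.

From $(1+\sigma_T)^2+\dot\sigma_T^2=1+\tau^2$ we obtain
$$\dot\sigma_T^2+\sigma_T(\sigma_T+2)=\tau^2.\tag{10}$$
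At the points in the statement, therefore, $D=z_1^2>0$ and $\Delta=\tau^2D$. This gives (9) in case (5). It also shows that $T$ is a continuous function of $(z_1,z_2)$ on the set of these points. Hence, if points of the set defining $Z$ converge to $(z_1,z_2,z_3)$, their periods converge to $T$. Continuity of $\phi$ then gives (9) in case (6). ∎

Put $\gamma:=P-r^N$ and
$$\Lambda(r):=\int_1^r\frac{ds}{s\,\kappa(s)}.$$
The function $\Lambda$ is increasing, and $\Lambda(0^+)=-\infty$ because $\kappa\le1$. The set $y=0$ is invariant. Along any solution outside it, whatever the input, $y/r$ rotates at unit speed and
$$\frac{d}{dt}\Lambda(r)=\gamma(x),\qquad\dot r\ge-r^{N+1}.\tag{11}$$

### 6.3. Proof of Theorem 3.2 a)

Fix $M\ge1$. For $T^*\le1$ put $\delta:=\sup_{0<T<T^*}T(1+\phi(T))$, which tends to $0$ with $T^*$. Constants $C$ depend only on $M$ and the plant. We reduce $T^*$ finitely many times.

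*Step 1: an invariant set.* For $R\ge M$ let
$$\mathcal B:=\{r\le R,\ \ |z_1|,|z_3|\le M,\ \ |z_4|\le2M,\ \ |z_2|\le3MR^2,\ \ |z_5|\le4MR^2\}.$$
This set contains the ball $|x|\le M$. On its face $r=R$ we have $P=O(R^4+R^d+R^{N/2})$ as $R\to\infty$. Fix $R$ so large that $P<R^N$ there.

Under $u_c$,
$$\dot z=(-z_1,\ -z_2-2r^2z_1,\ -z_3,\ -z_4+z_1,\ -z_5+z_2).\tag{12}$$
This field points inward, with margin at least 1, on every face of $\mathcal B$ that bounds a $z$-coordinate. Under $U_\phi$ we have $|y(t)-y_k|\le CT_k$ while the solution remains in $\mathcal B$. So $\dot z$ differs from (12) by at most $C\delta$, and $\mathcal B$ is invariant for small $\delta$.

*Step 2: one sampling interval.* Let $x_k\in\mathcal B$, $T=T_k$ and $r_k=|y_k|$. Measure time from $t_k$, write $\sigma=\sigma_T$, and define
$$y^*(t):=e^{Jt}y_k,\qquad z^*(t):=\big(r_k^2\sigma,\ r_k^4\sigma\dot\sigma,\ \phi(T)r_k^2\sigma,\ 0,\ 0\big).$$
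With the input $U_\phi(x_k,T)$ and $y=y^*$, we have
$$a=r_k^2(1+\sigma),\qquad b=\dot a,\qquad \dot b=-a,\qquad v=a^2+b^2.$$
Substitution shows that $z^*$ solves the $z$-equations with $y^*$ in place of $y$. Also $z^*(0)=z^*(T)=0$.

By (9), homogeneity and continuity, $\Psi(y^*,z^*)=0$ on $[0,T]$. By (10), $0\le\sigma\le T^2$ and $|\dot\sigma|\le T$ there. For small $\delta$, therefore,
$$-r_k^N\le\gamma(y^*,z^*)\le-r_k^N/2.\tag{13}$$

On $\mathbb R^5$ use the norm $\|z\|:=30R^2|z_1|+2|z_2|+|z_3|+|z_4|+|z_5|$. Put $\tilde z:=z-z^*$ and
$$\zeta_k:=\|z(t_k)\|,\qquad E:=\max_{[0,T]}\|\tilde z\|,\qquad Y:=\max_{[0,T]}|y-y^*|.$$
Since $|y-y^*|=|r-r_k|$ and $\gamma$ is locally Lipschitz, (13) gives $Y\le CT(r_k^N+Y+E)$. Hence
$$Y\le CT(r_k^N+E).\tag{14}$$
Next, $\dot{\tilde z}=-\tilde z+L\tilde z+\Xi$, where $\|\Xi\|\le C(1+\phi(T))Y$ and
$$L\tilde z=\big(0,\ (b-2a)\tilde z_1,\ 0,\ \tilde z_1,\ \tilde z_2-b\tilde z_1\big).$$
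As $|a|,|b|\le2R^2$, we have $\|L\tilde z\|\le\|\tilde z\|/2$. Together with (14), this yields
$$\|\tilde z(t)\|\le e^{-t/2}\zeta_k+C\delta T(r_k^N+E).\tag{15}$$
For small $\delta$, it follows that $Y+E\le C(\zeta_k+\delta r_k^N)$.

Evaluate (15) at $t=T$, using $e^{-T/2}\le1-3T/8$, and integrate (11) using (13). We obtain a constant $C_1$ such that, for all small $\delta$,
$$\zeta_{k+1}\le(1-T_k/4)\,\zeta_k+C_1\delta T_kr_k^N,\tag{16}$$
$$\Lambda(r_{k+1})\le\Lambda(r_k)-T_kr_k^N/3+C_1T_k\zeta_k\qquad(r_k>0).\tag{17}$$

*Step 3: uniform convergence.* Take $\delta$ with $4C_1\delta\le1$ and $48C_1^2\delta\le1$. If $r_0=0$, then $r_k\equiv0$. Otherwise $W_k:=\Lambda(r_k)+4C_1\zeta_k$ satisfies
$$W_{k+1}\le W_k-T_kr_k^N/4.$$
Since $\zeta_k$ is bounded on $\mathcal B$, we get $\Lambda(r_k)\le\Lambda(r_j)+C$ for $k\ge j$. Thus $\sup_kr_k\to0$ as $r_0\to0$.

If $r_0,\dots,r_k\ge\eta>0$, then $t_k\eta^N/4\le\Lambda(R)+C-\Lambda(\eta)$. For larger $t_k$, some $r_j$ with $j\le k$ is below $\eta$, so $\Lambda(r_k)\le\Lambda(\eta)+C$. Thus $r_k\to0$ as $t_k\to\infty$. Both limits are uniform over $x_0\in\mathcal B$ and $\Phi(T^*)$.

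By (16),
$$\zeta_k\le e^{-(t_k-t_j)/4}\zeta_j+\sup_{i\ge j}r_i^N\qquad(k\ge j).$$
So $\zeta_k$ also tends uniformly to zero as $x_0\to0$ or $t_k\to\infty$. Consequently there are $\beta_M\in\mathcal{KL}$ and $T^*_M>0$ with $|x_k|\le\beta_M(|x_0|,t_k)$ for $|x_0|\le M$ and $\{T_i\}\in\Phi(T_M^*)$.

*Step 4: a single $\beta$.* Take $T_j^*$ nonincreasing in $j\in\mathbb N$. Put $\chi(s):=\min\{1,\max\{0,s\}\}$ and
$$\beta(s,t):=\sum_{j\ge1}\chi(s-j+2)\,\beta_j(s,t).$$
The sum is locally finite and its first coefficient is 1, so $\beta\in\mathcal{KL}$. Moreover $\beta(s,t)\ge\beta_j(s,t)$ for $j=\max\{1,\lceil s\rceil\}$. This proves SS-VSR, with $T^*=T^*_{\lceil M\rceil}$.

For the CT loop, $\mathcal B$ is invariant, and (12) gives $\frac d{dt}\|z\|\le-\|z\|/2$ almost everywhere. Since $P(y,0)=0$, we also have $\frac d{dt}\Lambda(r)\le-r^N+C\|z\|$. Steps 3 and 4, with these inequalities in place of (16) and (17), prove GAS. ∎

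### 6.4. Proof of Theorem 3.2 b) and c)

Both items follow from the next lemma, which assumes nothing about how the inputs are generated. Its proof is at the end of this subsection.

**Lemma 6.2.** *Consider a solution of (4) with arbitrary held inputs and with periods in a finite subset of $(0,1]$. Suppose that $y_0\ne0$ and $y_k\to0$, and let $\epsilon_j\to0^+$. After passing to a subsequence, there are indices $k_j\to\infty$ such that, for each $i\ge0$, the period $T_{k_j+i}$ equals a constant $\bar T_i$ for large $j$, and*
$$\epsilon_j^{-1}(y_{k_j+i},p_{k_j+i},q_{k_j+i})\to(\bar y_i,\bar p_i,\bar q_i),\qquad z(t_{k_j+i})=O(\epsilon_j^2).$$
*Here $|\bar y_i|=1$ and $\bar y_{i+1}=e^{J\bar T_i}\bar y_i$. With $s_i:=\langle\bar p_i,\bar y_i\rangle-1$, the following hold.*

*i) We have $s_{i+1}=\langle\bar p_i,\bar y_{i+1}\rangle-1$. If $s_{i+1}\ne0$, then $\bar p_{i+1}=\bar p_i$.*

*ii) The sequence $\{\bar p_i\}$ is not eventually constant.*

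*iii) If $s_i=s_{i+1}=0$, then $\bar p_i=(I+\tau(\bar T_i)J)\bar y_i$ and $|\bar q_i|=g(\bar T_i)$.*

*Proof of Theorem 3.2 b).* Identify $\mathbb R^2$ with $\mathbb C$ and $J$ with the imaginary unit. Let $\omega:=e^{JT}$, and let $\mathbb S$ be the unit circle. Lemma 6.2, applied to any convergent solution with $y_0\ne0$, gives $V_p(0)=V_q(0)=0$.

By the Arzelà–Ascoli theorem, every sequence $\epsilon_j\to0^+$ then has a subsequence along which
$$\epsilon_j^{-1}V_p(\epsilon_j\xi,0)\to H_p(\xi),\qquad\epsilon_j^{-1}V_q(\epsilon_j\xi,0)\to H_q(\xi)$$
uniformly on $\mathbb S$, with continuous limits. It suffices to show that all such limits satisfy $H_p(\xi)=(1+\tau J)\xi$ and $|H_q(\xi)|=g(T)$.

Fix $\xi\in\mathbb S$, and let $\Omega$ be the closure of $\{\omega^k\xi:k\ge0\}$. This set is finite or equal to $\mathbb S$. In either case, every forward orbit of the rotation in $\Omega$ visits each nonempty relatively open subset with bounded gaps. Apply Lemma 6.2 to the solution from $(\epsilon\xi,0)$, with $\epsilon>0$ small. Since $V$ is Lipschitz and $z(t_{k_j+i})=O(\epsilon_j^2)$, we get
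$$\bar y_i=\omega^i\bar y_0\in\Omega,\qquad\bar p_i=H_p(\bar y_i),\qquad\bar q_i=H_q(\bar y_i).$$

Call $i\ge1$ a *switch* if $\bar p_i\ne\bar p_{i-1}$. The set $\{\eta\in\Omega:H_p(\eta)\ne H_p(\omega^{-1}\eta)\}$ is relatively open, and it is nonempty by ii). So there are infinitely many switches, with bounded gaps.

Let $i_1<i_2$ be consecutive switches. By i), $s_{i_1}=s_{i_2}=0$, and so
$$\langle\bar p_i,\bar y_{i_1}\rangle=\langle\bar p_i,\bar y_{i_2}\rangle=1\qquad(i_1\le i<i_2).$$
Thus $\bar y_{i_2}\ne-\bar y_{i_1}$. Also $\bar y_{i_2}\ne\bar y_{i_1}$, since otherwise $H_p$ would be constant on the whole orbit, contrary to ii). Hence $c=H_p(\bar y_i)/\bar y_i$ is the unique solution of
$$\langle c,\omega^{i_1-i}\rangle=\langle c,\omega^{i_2-i}\rangle=1.$$

Let $\mathcal C$ be the set of solutions of the systems $\langle c,\omega^{n}\rangle=\langle c,\omega^{n'}\rangle=1$, where $n,n'\in\mathbb Z$ and $\omega^n\ne\pm\omega^{n'}$. This set is countable, is independent of $\xi$, and does not contain $0$. Because the gaps are bounded, $H_p(\bar y_i)/\bar y_i$ lies in a finite subset of $\mathcal C$ for all large $i$. By density and continuity, $H_p(\xi)/\xi\in\mathcal C$.

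As $\xi$ was arbitrary, the continuous map $\xi\mapsto H_p(\xi)/\xi$ has countable range on the connected set $\mathbb S$. It is therefore a nonzero constant $c$. For each $\xi$, every $i\ge1$ is then a switch, so $s_i=0$ for $i\ge1$. Item iii) gives $c=1+\tau J$. It also gives $|H_q|=g(T)$ on a dense subset of $\Omega$, and hence at $\xi$. ∎

*Proof of Theorem 3.2 c).* Set $T_0=T$. For $k\ge1$, choose $T_k\in\mathcal T$ to maximize
$$S\mapsto\big|\langle p_{k-1},e^{JS}y_k\rangle-|y_k|^2\big|.$$
By causality, this defines a sequence recursively. Apply Lemma 6.2 to the resulting solution. For $i\ge1$, the period $\bar T_i$ maximizes
$$h_i(S):=|\langle\bar p_{i-1},e^{JS}\bar y_i\rangle-1|$$
over $\mathcal T$. The maximum is positive, because a line meets a circle in at most two points.

Suppose $s_i\ne0$ for some $i\ge1$. By i), $\bar p_i=\bar p_{i-1}$ and $|s_{i+1}|=h_i(\bar T_i)>0$. By induction, $\{\bar p_i\}$ is eventually constant, contrary to ii). So $s_i=0$ for all $i\ge1$, and iii) applies at each of these indices. In particular,
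$$h_2(S)=|\sigma_{\bar T_1}(\bar T_1+S)|=1-\frac{\cos(S+\bar T_1/2)}{\cos(\bar T_1/2)},$$
which is strictly increasing on $(0,1]$. Hence $\bar T_2=T$ and $|\bar q_2|=g(T)$. Since $|x_{k_j+2}|/\epsilon_j\to1$, the steps $k_j+2$ have the required property. ∎

*Proof of Lemma 6.2.* By (11), $r>0$ and $\frac d{dt}r^{-N}\le N$. Thus $r(t)^{-N}\ge|y_{k+1}|^{-N}-N$ on $[t_k,t_{k+1}]$, and so $r(t)\to0$.

For large $j$, let $\theta_j$ be the last time at which $r=\epsilon_j$. Then $\theta_j\to\infty$, and (11) gives, for all $t\ge0$,
$$\epsilon_je^{-\epsilon_j^Nt}\le r(\theta_j+t)\le\epsilon_j,\qquad\int_{\theta_j}^{\theta_j+t}P\le\epsilon_j^Nt.\tag{18}$$
Let $t_{k_j}$ be the first sampling instant not before $\theta_j$. Move the time origin to $t_{k_j}$, and divide each state and input by $\epsilon_j$ raised to its weight. Mark the resulting variables with a superscript $j$. For $\epsilon_j\le1$, homogeneity and (18) give
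$$\int_0^t\Big[Q(z^j)+\epsilon_j^{-8}\big((z_4^j)^2+(z_5^j)^2+\Psi(x^j)\big)\Big]\le t+1.\tag{19}$$
By a diagonal argument, we may assume that each $T_{k_j+i}$ is eventually constant. By (18), we may also assume that $y^j(t)\to\bar y(t):=e^{Jt}\bar y_0$ locally uniformly, with $|\bar y_0|=1$.

We next bound the other variables on the $i$th interval, measuring time from its left end. By (19), $z^j$ is bounded in $L^2$ there. Moreover,
$$\Gamma^j(t):=\int_0^te^{s-t}(I+J)y^j(s)\,ds\ \longrightarrow\ e^{Jt}\bar y_i-e^{-t}\bar y_i$$
uniformly. The functions $e^{-t}$, $1-e^{-t}$ and the two components of this limit are linearly independent. So the Gram matrices of $e^{-t}$, $1-e^{-t}$ and the components of $\Gamma^j$ are uniformly positive definite for large $j$. Any $L^2$-bounded sequence of combinations of these functions therefore has bounded coefficients.

Apply this fact first to
$$\begin{aligned}
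z_1^j&=e^{-t}z_1^j(0)+\langle p^j,\Gamma^j\rangle+O(1),\\
z_3^j&=e^{-t}z_3^j(0)+\langle q^j,\Gamma^j\rangle-(1-e^{-t})w^j.
\end{aligned}$$
It shows that $p^j,q^j,w^j,z_1^j,z_3^j$ are uniformly bounded. Then
$$z_2^j=e^{-t}z_2^j(0)+(1-e^{-t})v^j+O(1),$$
so $v^j$ and $z_2^j$ are bounded. Finally $z_n^j=e^{-t}z_n^j(0)+O(1)$ for $n=4,5$, so these are bounded too. In particular, $z(t_{k_j+i})=O(\epsilon_j^2)$.

After another diagonal extraction, the rescaled inputs converge on each interval. Also, $z^j$ converges locally uniformly on $[0,\infty)$ to a continuous $\bar z$, which solves the $z$-equations with $\bar y$ and the limit inputs. By (19),
$$\bar z_4=\bar z_5=0,\qquad\Psi(\bar y,\bar z)=0,\qquad\int_0^tQ(\bar z)\le t+1.\tag{20}$$
The last two equations of (4) now give, on the closed $i$th interval,
$$\bar z_1=\langle\bar p_i,\bar y\rangle-1,\qquad\bar z_2=\bar z_1\langle\bar p_i,J\bar y\rangle=\bar z_1\dot{\bar z}_1.\tag{21}$$

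i) Continuity of $\bar z_1$ gives the formula for $s_{i+1}$. Thus $\bar p_{i+1}-\bar p_i$ is orthogonal to $\bar y_{i+1}$. If $s_{i+1}\ne0$, continuity of $\bar z_2$ makes it orthogonal to $J\bar y_{i+1}$ as well, so it is zero.

ii) If $\{\bar p_i\}$ were eventually constant, $\bar z_1$ would eventually be $2\pi$-periodic with mean $-1$. Since $Q\ge(2z_1)^{N/2}$, Jensen's inequality would give
$$\liminf_{t\to\infty}\frac1t\int_0^tQ(\bar z)\ge2^{N/2}>1,$$
contrary to (20).

iii) The equations $\langle\bar p_i,\bar y_i\rangle=\langle\bar p_i,\bar y_{i+1}\rangle=1$ have the unique solution $\bar p_i=(I+\tau(\bar T_i)J)\bar y_i$. By (21), $\bar z_1=\sigma_{\bar T_i}$ and $\bar z_2=\sigma_{\bar T_i}\dot\sigma_{\bar T_i}$ on this interval. By (9) and (20), $|\bar z_3|=\phi(\bar T_i)\bar z_1$ there.

Since $\bar z_1>0$ in the interior, continuity gives $\bar z_3=c\bar z_1$ for a constant $c$ with $|c|=\phi(\bar T_i)$. Subtracting $c$ times the equation for $\bar z_1$ from the equation for $\bar z_3$ shows that
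$$\langle\bar q_i-c\bar p_i,\ (I+J)\bar y(t)\rangle$$
is constant on the interval. This forces $\bar q_i=c\bar p_i$. As $|\bar p_i|=1/\cos(\bar T_i/2)$, we obtain $|\bar q_i|=g(\bar T_i)$. ∎

### 6.5. Proofs of Corollaries 3.3–3.5

The law $U_\phi$ achieves SS-VSR by Theorem 3.2 a). By (7), it is StL when $\phi$ is bounded. When $\phi$ is the restriction of a $\mathcal K_\infty$ function, it is also StC, with a modulus $O(T+\phi(T))$.

Let $U$ be a local stabilizer of $\Sigma_\phi$ with a modulus $\rho$. For small $T,S>0$ and small $|x|$, we have $|U(x,T)-U(x,S)|\le(\rho(T)+\rho(S))|x|$. Take $x=(y,0)$, divide by $|y|$ and let $y\to0$. Then (8) gives
$$\max\{|g(T)-g(S)|,\ |\tau(T)-\tau(S)|\}\le\rho(T)+\rho(S).\tag{22}$$
If $\phi(0^+)=0$, letting $S\to0$ yields
$$\rho(T)\ge\max\{\phi(T),T/2\}.\tag{23}$$

*Corollary 3.3.* Take $\phi=\tau^\alpha$. Item i) was just shown, and ii) follows from (23). For iii), (8) implies $U_q(0,T)=0$ for all small $T>0$. The assumed form then gives $|U_q(x,T)-U_q(x,S)|\le C(T+S)|x|$. As above, $g(T)\le CT$, which is impossible for $\alpha<1$.

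*Corollary 3.4.* For i), take $\phi=\rho_0$ and use (23). For ii), take $\phi(T)=2+\sin\ln T$. If a local stabilizer had a modulus, (22) would force $g$ to have a limit at $0$, and it has none.

*Corollary 3.5.* Take $\phi=\tau^{-\alpha}$, so that $g(T)\ge T^{-\alpha}$, and apply Theorem 3.2 c). A law that achieves SS-VSR satisfies the hypothesis of that item for every three-element set of sufficiently small periods. The bound $|U(x,T)|\le K|x|$ would then give $K\ge T^{-\alpha}$ for all small $T$, which is impossible. ∎
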